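\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}

\def\la{\lambda}
\def\CC{\mathbb C}
\def\spanl{\mathrm{span}}
\def\diag{\mathrm{diag}}
\def\cD{\mathcal D}
\def\cE{\mathcal E}
\def\cS{\mathcal S}
\def\cU{\mathcal U}
\def\cV{\mathcal V}
\def\cX{\mathcal X}
\def\cY{\mathcal Y}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Exact worst-case analysis of BPSD-id]
{Exact worst-case analysis of a block preconditioned steepest descent
eigensolver with inexact implicit deflation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Ritz values, gradient iterations, block eigensolvers, inexact deflation.
\hfill }

\begin{abstract}
The known single-step estimate of the block preconditioned steepest descent
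iteration with implicit deflation (BPSD-id) requires exact deflated
eigenvectors. It is attained only in the limit where a Ritz value tends to an
eigenvalue. We determine the exact worst case of one step for every position of
a Ritz value between two eigenvalues, and we allow inexact deflation. The Ritz
values of the deflated subspace must lie below the first target eigenvalue. The
preconditioner approximates a shifted inverse, whose shift lies below that
eigenvalue and outside the error intervals of the deflated Ritz values. For the
first Ritz value in the final phase, shifts between it and the next eigenvalue
are covered as well. The bound solves an elementary scalar equation and is
attained under a mild condition on the dimension. For exact deflation it
improves the known estimate strictly, and by an arbitrarily large factor for
suitable shifts. Inexact deflation multiplies an effective condition number by
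an explicit factor and does not limit the attainable accuracy.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Preconditioned gradient iterations are standard tools for computing the lower
end of the spectrum of discretized self-adjoint operators. When many eigenvalues
are wanted, converged vectors are frozen and deflated. We study this situation
for the problem
\[
 Hu=\la Su,\qquad H,S\in\CC^{n\times n}\ \text{Hermitian},\quad
 S\ \text{positive definite},
\]
with eigenvalues $\la_1\le\dots\le\la_n$ and $S$-orthonormal eigenvectors
$u_1,\dots,u_n$.

The preconditioned steepest descent iteration with implicit deflation (PSD-id)
of Cai, Bai, Pask and Sukumar \cite{CBPS} keeps a matrix $U$ of $i-1$ accepted
vectors in every trial subspace. Its block version, the BPSD-id, updates a block
$Z$ with Ritz values $\theta_1\le\dots\le\theta_k$ and residual $R$ by the
Rayleigh--Ritz procedure in $\spanl\{U,Z,KR\}$, where $K$ is a preconditioner.
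Primes denote the updated quantities. Building on \cite{NEY2012,NEZ2014}, Zhou,
Bai, Cai and Neymeyr proved the following estimate.

\begin{theorem}[{\cite[Theorems 3.1 and 3.2]{ZBCN}}]\label{thm:old}
Let $U=[u_1,\dots,u_{i-1}]$, $V=[u_i,\dots,u_n]$ and
$\spanl\{Z\}\subseteq\spanl\{V\}$. Let $\nu<\la_i$ and
$\Lambda_\nu=\diag(\la_i-\nu,\dots,\la_n-\nu)$. Assume that
$\widetilde K=V^*SKSV$ is Hermitian positive definite and that
$\|I-\omega\widetilde K\Lambda_\nu\|_{\Lambda_\nu}\le\varepsilon<1$ for some
$\omega>0$. If $\theta_t\in(\la_j,\la_{j+1})$, then
\begin{equation}\label{old}
 \frac{\theta_t'-\la_j}{\la_{j+1}-\theta_t'}\le
 \left(\frac{\kappa+\varepsilon(2-\kappa)}{(2-\kappa)+\varepsilon\kappa}\right)^2
 \frac{\theta_t-\la_j}{\la_{j+1}-\theta_t},\qquad
 \kappa=\frac{(\la_j-\nu)(\la_n-\la_{j+1})}{(\la_{j+1}-\nu)(\la_n-\la_j)}.
\end{equation}
Equality is attainable in the limit $\theta_t\to\la_j$.
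\end{theorem}

This leaves two questions open. The first is the true worst case for a given
$\theta_t$. It is known for the fixed-step iteration \cite{NEY2001}. For the
optimal step, Neymeyr \cite{NEY2012} located it in a three-dimensional invariant
subspace and then bounded it from above. Already for the method without
preconditioning, Knyazev \cite[Section 1.3]{KNY1986} observed that the estimate
of type \eqref{old} is in general not attained at a fixed error, and that
attempts to refine it lead to cumbersome expressions.

The second question concerns the accepted vectors, which are not exact in
practice. Orthogonalization against computed eigenvectors and locking are
discussed in \cite[Sections 2.7 and 4.6]{KNY1986} and \cite{KNY2004}, and
locking can cause stagnation \cite{STA2005}. The analyses of implicit deflation
in \cite{CBPS,ZBCN} assume that $\spanl\{U\}$ is invariant. Without this
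assumption \eqref{old} is false; see Example~\ref{ex:inexact}.

In this paper, we answer both questions by one formula. Let
$\vartheta_1\le\dots\le\vartheta_{i-1}$ be the Ritz values in $\spanl\{U\}$, and
collect their error intervals in the set
\begin{equation}\label{D}
 \cD=\bigcup_{l<i}\,[\la_l,\vartheta_l].
\end{equation}
Suppose that $\vartheta_{i-1}<\la_i$, that $\nu<\la_i$ with $\nu\notin\cD$, and
that $K$ approximates $(H-\nu S)^{-1}$ with the quality $\varepsilon$ in the
sense of Section~\ref{sec:res}. For $\theta=\theta_t\in(\la_j,\la_{j+1})$ we
prove $\theta_t'\le\tau_*$, where $\tau_*$ is the unique solution
$\tau\in[\la_j,\theta)$ of
\begin{equation}\label{main}
 \int_{\la_j}^{\tau}\psi\,d\la=\log\frac{1+\varepsilon}{1-\varepsilon}
 +\int_{\la_{j+1}}^{\la_n}\psi\,d\la+\int_{\cD}\psi\,d\la,\quad
 \psi=\frac1{|\la-\nu|}\sqrt{\frac{(\theta-\nu)(\tau-\nu)}{(\la-\theta)(\la-\tau)}}.
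\end{equation}
The integrals are elementary, and the three terms on the right separate the
effects of preconditioning, of the unwanted spectrum and of inexact deflation.
If $n\ge j+2+k-t$, then $\tau_*$ is attained for every admissible choice of
$\theta$, $\varepsilon$, $\nu$ and $\cD$. Hence no better single-step bound
exists in terms of these data and the spectrum. The same formula holds for the
larger shifts $\theta_1<\nu<\la_{i+1}$ when $t=1$ and $j=i$.

The estimates of Samokish and Ovtchinnikov \cite{SAM1958,OVT2006} use the
spectrum of $K(H-\la_1S)$, and the cluster robust estimates in
\cite{ZN2019,ZN2023} concern several steps and other quality parameters. They
rest on different data and are complementary to ours.

Our proof applies the residue theorem to a rational function built from two
residual-type vectors. Certifying a worst case by multipliers, and reading off an
extremal example from them, is the principle of performance estimation
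\cite{THG2017}. The description of a preconditioner by angles follows
\cite{KL2007,NEY2012}, and the reciprocal eigenvalues $\mu$ below are used as in
\cite{NEY2012}.

Section~\ref{sec:prelim} describes the iteration and our assumptions.
Section~\ref{sec:single} proves the bound and its attainability.
Section~\ref{sec:explicit} derives explicit and multi-step estimates, and
Section~\ref{sec:num} contains two examples.

\section{BPSD-id algorithm and residual formulation}\label{sec:prelim}

\subsection{BPSD-id with inexact deflation}

Let $U\in\CC^{n\times(i-1)}$ be $S$-orthonormal and $\cU=\spanl\{U\}$. One step
of the BPSD-id \cite{ZBCN} maps an $S$-orthonormal block
$Z=[z_1,\dots,z_k]$ to $Z'$ as follows.
\begin{enumerate}
\item Compute $R=HZ-SZ(Z^*HZ)$ and set $\cY=\spanl\{U,Z,KR\}$.
\item Let $Z'$ consist of $S$-orthonormal Ritz vectors in $\cY$ for the Ritz
values with the indices $i,\dots,i-1+k$, denoted by
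$\theta_1'\le\dots\le\theta_k'$.
\end{enumerate}
The matrix $U$ is never updated, and $k=1$ gives the PSD-id. We assume:
\begin{itemize}
\item[(A1)] $\vartheta_{i-1}<\la_i$ (no condition if $i=1$).
\item[(A2)] The subspace $\cX=\spanl\{U,Z\}$ has the dimension $i-1+k$, and
$z_1,\dots,z_k$ are Ritz vectors in $\cX$ for its $k$ largest Ritz values
$\theta_1\le\dots\le\theta_k$.
\end{itemize}
Lemma~\ref{lm:pos} shows that (A2) holds automatically after the first step. We
fix an index $t$ with $\theta:=\theta_t\in(\la_j,\la_{j+1})$. The
Courant--Fischer principles give $j\ge i-1+t$ and $\theta_t'\le\theta$. The
shift $\nu$ has to satisfy one of the following conditions:
\begin{itemize}
\item[(A3a)] $\nu<\la_i$ and $\nu\notin\cD$;
\item[(A3b)] $t=1$, $j=i$ and $\theta<\nu<\la_{i+1}$.
\end{itemize}
We write (A3) if either of them holds.

\subsection{Residual formulation}\label{sec:res}

If $\cU$ is not invariant, we cannot restrict the problem to an invariant
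complement. We restrict the resolvent $G(\xi)=(H-\xi S)^{-1}$ to spaces of
residuals instead. For a subspace $\cV$, let $\cV^\perp$ be its Euclidean
orthogonal complement. It contains the residuals of all Ritz vectors in $\cV$.
The first lemma is the classical additivity of inertia.

\begin{lemma}\label{lm:inertia}
Let $\xi$ be neither an eigenvalue nor a Ritz value in $\cV$. Suppose that $N$
eigenvalues and $N'$ Ritz values in $\cV$ lie below $\xi$. Then the form
$r^*G(\xi)r$ is nondegenerate on $\cV^\perp$ and has exactly $N-N'$ negative
squares there.
\end{lemma}
\begin{proof}
The form $B=H-\xi S$ is nondegenerate on $\CC^n$ and on $\cV$. Hence
$\CC^n=\cV\oplus G(\xi)\cV^\perp$, and this sum is $B$-orthogonal. For
$x=G(\xi)r$ we have $x^*Bx=r^*G(\xi)r$. Sylvester's law of inertia gives the
claim.
\end{proof}

Let $\cU_0$ be the $S$-orthogonal complement of $\spanl\{Z\}$ in $\cX$. Under
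(A2) it is spanned by Ritz vectors for the $i-1$ smallest Ritz values in $\cX$.

\begin{lemma}\label{lm:pos}
Assume \textup{(A1)}.
\begin{itemize}
\item[(i)] If $\dim\cY\ge i-1+k$, then $Z'$ satisfies \textup{(A2)}.
\item[(ii)] If \textup{(A2)} holds, $\xi<\la_i$ and $\xi\notin\cD$, then
$G(\xi)$ is positive definite on $\cU^\perp$ and on $\cU_0^\perp$.
\item[(iii)] If \textup{(A2)} and \textup{(A3)} hold, then $G(\nu)$ is positive
definite on $\cX^\perp$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Since $\theta_1'\ge\la_i>\vartheta_{i-1}$, the subspaces $\cU$ and
$\spanl\{Z'\}$ intersect trivially. The columns of $Z'$ are also Ritz vectors in
$\spanl\{U,Z'\}\subseteq\cY$. The $i-1$ smallest Ritz values in $\spanl\{U,Z'\}$
are at most $\vartheta_{i-1}$, so that $Z'$ belongs to the other $k$ values.

(ii) For $l<i$, the $l$th Ritz values in $\cU$ and in $\cU_0$ lie in
$[\la_l,\vartheta_l]$, and thus on the same side of $\xi$ as $\la_l$.
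Lemma~\ref{lm:inertia} applies with $N=N'$.

(iii) Under (A3a) use (ii). Under (A3b) apply Lemma~\ref{lm:inertia} to
$\cU_0+\spanl\{z_1\}\subseteq\cX$ with $N=N'=i$.
\end{proof}

We abbreviate $G=G(\nu)$ and $\|r\|_G^2=r^*Gr$. The quality of the
preconditioner is described by a number $\varepsilon\in[0,1)$:
\begin{itemize}
\item[(A4)] There is a scalar $\omega$ such that
$|w^*(G-\omega K)r|\le\varepsilon\|w\|_G\|r\|_G$ for all $r,w\in\cX^\perp$.
\end{itemize}
The matrix $K$ may be indefinite or non-Hermitian. For Hermitian $K$ and under
(A3a), a sufficient condition independent of $Z$ is
\begin{equation}\label{spec}
 (1-\varepsilon)\,r^*Gr\le\omega\,r^*Kr\le(1+\varepsilon)\,r^*Gr
 \qquad\text{for all } r\in\cU^\perp .
\end{equation}

\begin{remark}\label{rm:exact}
For exact deflation, $\cU^\perp=S\,\spanl\{V\}$, and \eqref{spec} is the quality
condition of Theorem~\ref{thm:old}. In this case (A1) and $\nu\notin\cD$ are not
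needed. Indeed, by \cite[Lemma 2.2]{ZBCN} the coefficient matrices $V^*SZ$ are
then iterates of the method without deflation for $\diag(\la_i,\dots,\la_n)$
with the preconditioner $\widetilde K$, to which our results apply with
$\cD=\emptyset$. Thus all cases of Theorem~\ref{thm:old} are included.
\end{remark}

In the proofs we express iterates in the basis $\{u_l\}$ and residuals in the
dual basis $\{Su_l\}$. We can therefore assume that $S=I$ and
$H=\diag(\la_1,\dots,\la_n)$. The components of a vector $v$ are denoted by
$v_l$.

\section{Exact single-step estimates}\label{sec:single}

\subsection{The bound and its multiplier}

For $\tau\in[\la_j,\theta)$ and $\la\notin(\tau,\theta]$ define
\[
 \zeta(\la)=\sqrt{\frac{(\la-\tau)(\theta-\nu)}{(\la-\theta)(\tau-\nu)}},\qquad
 \gamma(s)=\log\left|\frac{1+s}{1-s}\right|,\qquad g(\la)=\gamma(\zeta(\la)).
\]
The function $g$ is the Green function of the complement of $[\tau,\theta]$ with
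the pole $\nu$. With $\cE=\cD\cup[\la_{j+1},\la_n]$ we set
\begin{equation}\label{Phi}
 \Phi(\tau)=g(\la_j)-\int_{\cE}|g'(\la)|\,d\la,\qquad
 L=\log\frac{1+\varepsilon}{1-\varepsilon}.
\end{equation}

Let $\mu=\mu(\la)=1/(\la-\nu)$, $\mu_l=\mu(\la_l)$, $\mu_\theta=\mu(\theta)$,
$\mu_\tau=\mu(\tau)$ and $\delta=\mu_\tau-\mu_\theta>0$. Then
$\zeta^2=(\mu-\mu_\tau)/(\mu-\mu_\theta)$ and
$1-\zeta^2=\delta/(\mu-\mu_\theta)$. Together with $\gamma'(s)=2/(1-s^2)$, this
yields
\begin{equation}\label{der}
 \Big|\frac{\partial g}{\partial\mu}\Big|
 =\frac1{\sqrt{(\mu-\mu_\theta)(\mu-\mu_\tau)}},\qquad
 \frac{\partial g}{\partial\mu_\tau}=-\frac1{\delta\zeta},\qquad
 \frac{\partial g}{\partial\mu_\theta}=\frac\zeta\delta .
\end{equation}
In particular $|g'|=\psi$. Since $g(\tau)=0$, equation \eqref{main} reads
$\Phi(\tau)=L$.

Now let $\tau>\la_j$, and put $s_l=\zeta(\la_l)$ and
$s_\infty=\sqrt{(\theta-\nu)/(\tau-\nu)}$. The function $\zeta$ decreases from
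$s_\infty$ to $0$ on $(-\infty,\tau]$ and from $\infty$ to $s_\infty$ on
$(\theta,\infty)$, and $\zeta(\nu)=1$. Hence
\[
 0<s_j\le\dots\le s_1<s_\infty<s_n\le\dots\le s_{j+1},\qquad s_i<1 .
\]
Let $[\alpha_0,\beta_0]=[\la_{j+1},\la_n]$, and let $[\alpha_p,\beta_p]$,
$p=1,\dots,P$, be the connected components of $\cD$. Define
\[
 c_p=\zeta(\beta_p),\qquad d_p=\zeta(\alpha_p),\qquad
 e_p=\operatorname{sign}(c_p-1).
\]
The intervals $[c_p,d_p]$ are disjoint and lie in $(s_i,\infty)\setminus\{1\}$.
For $p\ge1$ we have $d_p<s_\infty<c_0$. Moreover
$e_0=\operatorname{sign}(s_\infty-1)$, which is $+1$ under (A3a) and $-1$ under
(A3b). As $\gamma$ increases on $(0,1)$ and decreases on $(1,\infty)$,
\begin{equation}\label{Phi2}
 \Phi(\tau)=\gamma(s_j)+\sum_{p=0}^Pe_p\big(\gamma(d_p)-\gamma(c_p)\big).
\end{equation}

\begin{lemma}\label{lm:Phi}
The function $\Phi$ is strictly increasing on $[\la_j,\theta)$, and the equation
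$\Phi(\tau)=L$ has exactly one solution $\tau_*$ there. We have $\tau_*=\la_j$
only if $\varepsilon=0$ and $\cE$ has length zero. If $\Phi(\tau)>0$, then
\begin{equation}\label{Sigma}
 \Sigma:=s_j+\sum_{p=0}^Pe_p(d_p-c_p)>0 .
\end{equation}
\end{lemma}
\begin{proof}
The intervals with $e_p=1$ are disjoint subsets of $(1,\infty)$. Thus
\eqref{der} and \eqref{Phi2} give
\[
 -\delta\,\frac{\partial\Phi}{\partial\mu_\tau}
 =\frac1{s_j}+\sum_{p=0}^Pe_p\Big(\frac1{d_p}-\frac1{c_p}\Big)
 \ge\frac1{s_j}-1>0 .
\]
Since $\mu_\tau$ decreases with $\tau$, the function $\Phi$ increases strictly.
It is continuous, and $\Phi(\la_j)=-\int_\cE\psi\,d\la\le0$. For $\tau\to\theta$
we have $s_j\to1$ while the integral over $\cE$ stays bounded, so that
$\Phi\to\infty$. This proves the statements on $\tau_*$.

The intervals with $e_p=-1$ lie in $(s_j,1)$. The function $\gamma$ is convex on
$[0,1)$ with $\gamma(0)=0$. Dropping the nonpositive terms with $e_p=1$ in
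\eqref{Phi2}, we obtain
\[
 \Phi(\tau)\le\gamma'(s_j)\Big(s_j-\sum_{e_p=-1}(d_p-c_p)\Big)
 \le\gamma'(s_j)\,\Sigma .\qedhere
\]
\end{proof}

Both the estimate and the extremal example come from the rational function
\[
 m(s)=\frac{s-s_j}{s}\,m_0(s)\,m_1(s),\quad
 m_0(s)=(d_0-e_0s)(c_0+e_0s),\quad
 m_1(s)=\prod_{p=1}^P\frac{s-e_pd_p}{s-e_pc_p}.
\]
The factor $m_0$ is positive on $(-c_0,c_0)$. The $p$th factor of $m_1$ is
positive outside $e_p[c_p,d_p]$ and nonpositive on $e_p(c_p,d_p]$. Inspection of
the factors therefore shows that
\begin{equation}\label{signs}
\begin{aligned}
 &m(s)\ge0 &&\text{for } s\in[s_j,s_i],\\
 &m(e_ps)\le0\le m(-e_ps) &&\text{for } s\in(c_p,d_p],\ p\ge1,\\
 &m(-e_0s)\le0\le m(e_0s) &&\text{for } s\in[c_0,d_0].
\end{aligned}
\end{equation}
By \eqref{Phi2} and the definition of $\Sigma$, we also have
\begin{equation}\label{mval}
 e_0\,m(\pm1)>0,\qquad \frac{m(-1)}{m(1)}=\exp\Phi(\tau),\qquad
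 m(s)=-s^2+\Sigma s+O(1)\quad(s\to\infty).
\end{equation}
Finally, the formula $\zeta(\la)^2=s_\infty^2\big(1+(\theta-\tau)/(\la-\theta)\big)$
gives
\begin{equation}\label{resolv}
 \frac1{\la_l-\xi}=\frac{s_\infty^2-s^2}{(\theta-\la_l)(s^2-s_l^2)}
 \qquad\text{for } s=\pm\zeta(\xi),\ \xi\ne\la_l .
\end{equation}

\subsection{Single-step estimate of the BPSD-id}

We first show that a slow step produces two vectors which are nearly orthogonal
with respect to $G$.

\begin{lemma}\label{lm:pair}
Assume \textup{(A1)--(A4)}. Let $\tau\in(\la_j,\theta_t')$ not be a Ritz value
in $\cY$. Then there are $v,w\in\cU_0^\perp$ such that
\begin{gather}
 w_l=s_lv_l\qquad(i\le l\le j),\label{p1}\\
 v^*G(\theta)v\le0,\qquad w^*G(\theta)v=0,\qquad w^*G(\tau)w\le0,\label{p2}\\
 \|v+w\|_G^2\le\exp(L)\,\|v-w\|_G^2,\qquad\|v-w\|_G^2>0.\label{p3}
\end{gather}
\end{lemma}
\begin{proof}
Exactly $j$ eigenvalues and at most $i-2+t$ Ritz values in $\cY$ lie below
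$\tau$. By Lemma~\ref{lm:inertia}, $G(\tau)$ is negative definite on a subspace
$\mathcal W\subseteq\cY^\perp$ of the dimension $j-i+2-t$. Let $Z_t$ and $R_t$
consist of the first $t$ columns of $Z$ and $R$, and let
$\Theta_t=\diag(\theta_1,\dots,\theta_t)$. For $h\in\CC^t$ put
\[
 x=Z_th,\qquad v=(H-\theta I)x=Z_t(\Theta_t-\theta I)h+R_th\in\cU_0^\perp .
\]
The pairs $(h,w)\in\CC^t\times\mathcal W$ form a space of the dimension $j-i+2$,
and \eqref{p1} consists of $j-i+1$ homogeneous linear equations. We choose a
nonzero solution. Then $(v,w)\ne(0,0)$, because $\theta$ is not an eigenvalue.
The relations \eqref{p2} hold since $v^*G(\theta)v=x^*(H-\theta I)x\le0$,
$w^*G(\theta)v=w^*x=0$ and $w\in\mathcal W$.

For \eqref{p3}, let $D=(\Theta_t-\theta I)(\Theta_t-\nu I)^{-1}$. Then
\[
 v=r+(H-\nu I)x_0\qquad\text{with}\quad
 r=R_t(I-D)h\in\cX^\perp,\quad x_0=Z_tDh\in\cX .
\]
Consequently $\|v\|_G^2=\|r\|_G^2+x_0^*(H-\nu I)x_0\ge\|r\|_G^2$. Here we use
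$\theta_1>\nu$ under (A3a) and $x_0=0$ under (A3b). In both cases $G$ is
positive definite on $\spanl\{v,w\}$ by Lemma~\ref{lm:pos}. Since $x_0$ and $Kr$
belong to $\cY$, condition (A4) yields
\[
 |w^*Gv|=|w^*(G-\omega K)r|\le\varepsilon\|w\|_G\|v\|_G\le\tfrac12\varepsilon M,
 \qquad M=\|v\|_G^2+\|w\|_G^2>0 .
\]
Thus $\|v+w\|_G^2\le(1+\varepsilon)M$ and $\|v-w\|_G^2\ge(1-\varepsilon)M$.
\end{proof}

The next lemma gives an opposite inequality. It does not involve $K$.

\begin{lemma}\label{lm:residue}
Assume \textup{(A1)--(A3)}. Let $\tau\in(\la_j,\theta)$ with $\Phi(\tau)>0$. If
$v,w\in\cU_0^\perp$ satisfy \eqref{p1} and \eqref{p2}, then
\[
 \|v+w\|_G^2\ge\exp\big(\Phi(\tau)\big)\,\|v-w\|_G^2 .
\]
\end{lemma}
\begin{proof}
We replace $\cD$ by $\bigcup_{l<i}[\la_l,\vartheta_l+\eta]$ in the definitions
of $\Phi$, $\Sigma$ and $m$. For small $\eta>0$ this set lies in
$(-\infty,\la_i)\setminus\{\nu\}$, and $\Phi(\tau)$ stays positive. Thus
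\eqref{Sigma}--\eqref{mval} remain valid. By \eqref{Phi} it suffices to prove
the claim for this set and to let $\eta\to0$. Now every $s_l$ with $l<i$ lies in
some $(c_p,d_p]$. Moreover, no $\beta_p$ with $p\ge1$ belongs to the original
set $\cD$, so that $G(\beta_p)$ is positive definite on $\cU_0^\perp$ by
Lemma~\ref{lm:pos}.

For real $s$ define
\[
 f(s)=\sum_{l=1}^nf_l(s),\qquad
 f_l(s)=\frac{|sv_l+w_l|^2}{(\theta-\la_l)(s^2-s_l^2)},
\]
and extend $f$ as a rational function. By \eqref{resolv},
\begin{equation}\label{fG}
 (sv+w)^*G(\xi)(sv+w)=(s_\infty^2-s^2)f(s)\qquad\text{for } s=\pm\zeta(\xi).
\end{equation}
The choices $\xi=\tau$ and $\xi=\beta_p$ give $f(0)\le0$ and
$f(e_pc_p)\ge0$ for $p\ge1$. Furthermore, \eqref{p2} implies
$f(s)=f_\infty+O(s^{-2})$ for $s\to\infty$, with
$f_\infty=-v^*G(\theta)v\ge0$. Consider
\[
 F(s)=\frac{f(s)\,m(s)}{s^2-1}=-f_\infty+\frac{f_\infty\Sigma}{s}+O(s^{-2}).
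\]
The sum of all finite residues of $F$ equals $f_\infty\Sigma$, which is
nonnegative by \eqref{Sigma}. All poles are real and simple. We show that each
contribution except those at $\pm1$ is nonpositive. Signs are understood weakly.
The residue of $f_l$ at $\pm s_l$ is
\[
 \pm\frac{|w_l\pm s_lv_l|^2}{2s_l(\theta-\la_l)},
\]
and it is multiplied by $m(\pm s_l)/(s_l^2-1)$. We use \eqref{signs}.
\begin{itemize}
\item Let $i\le l\le j$. The residue of $f_l$ at $-s_l$ vanishes by \eqref{p1}.
At $s_l$ it is nonnegative, while $m(s_l)\ge0$ and $s_l^2-1<0$.
\item Let $l<i$ and $s_l\in(c_p,d_p]$. The residue of $f_l$ at $\pm s_l$, the
value $m(\pm s_l)$ and $s_l^2-1$ have the signs $\pm1$, $\mp e_p$ and $e_p$.
\item Let $l>j$. The same three numbers have the signs $\mp1$, $\pm e_0$ and
$e_0$.
\item The residue of $F$ at $0$ is $f(0)\,s_j\,m_0(0)\,m_1(0)\le0$.
\item At $e_pc_p$ with $p\ge1$ we have $f\ge0$. The residue of $m$ has the sign
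of $e_p(c_p-d_p)$, that is $-e_p$, and $c_p^2-1$ has the sign $e_p$.
\end{itemize}
Hence the residues at $\pm1$ have a nonnegative sum, which means
$f(1)m(1)\ge f(-1)m(-1)$. By \eqref{fG} with $\xi=\nu$ and by \eqref{mval},
\[
 f(\pm1)\,m(\pm1)=\frac{\|v\pm w\|_G^2\,|m(\pm1)|}{|s_\infty^2-1|}.
\]
The claim follows from $m(-1)/m(1)=\exp\Phi(\tau)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $Z$ and $Z'$ be successive iterates of the BPSD-id, let
$\theta=\theta_t\in(\la_j,\la_{j+1})$, and assume \textup{(A1)--(A4)}. Then
\[
 \theta_t'\le\tau_*,
\]
where $\tau_*$ is the unique solution of \eqref{main} in $[\la_j,\theta)$.
\end{theorem}
\begin{proof}
Otherwise we can choose $\tau\in(\tau_*,\theta_t')$ which is not a Ritz value in
$\cY$. Then $\Phi(\tau)>L\ge0$ by Lemma~\ref{lm:Phi}. Lemmas~\ref{lm:pair}
and~\ref{lm:residue} give $\exp\Phi(\tau)\le\exp L$, a contradiction.
\end{proof}

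Since $\Phi$ is monotone, $\tau_*$ can be computed from \eqref{Phi2} by
bisection. The bound also holds for every trial subspace containing $\cY$.

\subsection{Attainability}

\begin{theorem}\label{thm:sharp}
Fix $(H,S)$ and indices with $1\le t\le k$, $j\ge i-1+t$ and $n\ge j+2+k-t$. Let
$\theta\in(\la_j,\la_{j+1})$ and $\varepsilon\in[0,1)$. Let $\cD$ be the set
\eqref{D} of some subspace satisfying \textup{(A1)}, and let $\nu$ satisfy
\textup{(A3)}. Then there are $U$, $Z$ and a Hermitian $K$ satisfying
\textup{(A1)--(A4)} with this set $\cD$ such that
\[
 \theta_t=\theta\qquad\text{and}\qquad\theta_t'=\tau_* .
\]
Under \textup{(A3a)}, this $K$ even satisfies \eqref{spec}. For $\varepsilon=0$
it equals $(H-\nu S)^{-1}$.
\end{theorem}
\begin{proof}
We take
\begin{equation}\label{Zex}
 Z=[u_i,\dots,u_{i+t-2},\ x/\|x\|,\ u_{j+2},\dots,u_{j+1+k-t}]
\end{equation}
with a vector $x$ to be chosen. The listed eigenvectors do not include $u_j$,
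$u_{j+1}$ or $u_n$. If $\tau_*=\la_j$, then $\varepsilon=0$ and $\cD$ is finite.
In this case exact deflation, $K=G$ and a vector $x\in\spanl\{u_j,u_{j+1}\}$
with the Rayleigh quotient $\theta$ give $\theta_t'=\la_j$.

Now let $\tau=\tau_*>\la_j$. Components of $\cD$ that are single points affect
neither $\Phi$ nor $m$, and we omit them from the list $p=1,\dots,P$. Write
$\alpha_p=\la_{l_p}$ with $l_p<i$, and set
\[
 \mathcal I=\{l_1,\dots,l_P,\,j,\,j+1,\,n\},\qquad
 \cS=\spanl\{u_l:l\in\mathcal I\}.
\]
The zeros of $s\,m(s)$ are simple. They are $y_{l_p}=e_pd_p$, $y_j=s_j$,
$y_{j+1}=e_0d_0$ and $y_n=-e_0c_0$, so that $y_l^2=s_l^2$. The function
$1/(s\,m(s))$ decays like $s^{-3}$. Hence
\begin{equation}\label{pf}
 \frac1{s\,m(s)}=\sum_{l\in\mathcal I}\frac{\phi_l}{s-y_l},\qquad
 \sum_{l\in\mathcal I}\phi_l=\sum_{l\in\mathcal I}\phi_ly_l=0,
\end{equation}
where $\phi_l=1/(y_lm'(y_l))$. The derivative $m'$ has the signs $e_p$, $+1$,
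$-e_0$ and $e_0$ at $y_{l_p}$, $y_j$, $y_{j+1}$ and $y_n$. Thus $\phi_l$ has the
sign of $\theta-\la_l$. We define linearly independent real vectors $v,w\in\cS$
by
\[
 v_l=\sqrt{\phi_l(\theta-\la_l)},\qquad w_l=y_lv_l\qquad(l\in\mathcal I).
\]
Resolvents applied to $v$ and $w$ are taken within $\cS$. For $s=\pm\zeta(\xi)$
and every real $s'$, the formulas \eqref{resolv} and \eqref{pf} yield
\begin{equation}\label{bil}
 (s'v+w)^*G(\xi)(sv+w)=(s_\infty^2-s^2)\sum_{l\in\mathcal I}\phi_l
 \frac{s'+y_l}{s-y_l}=(s_\infty^2-s^2)\,\frac{s+s'}{s\,m(s)} .
\end{equation}

Next we construct the iterate. Let $\cS_2=\cS\cap\{v,w\}^\perp$, which has the
dimension $P+1$, and put
\[
 x=G(\theta)v,\qquad \widehat u_p=G(\beta_p)(e_pc_pv+w)\qquad(p=1,\dots,P).
\]
We have $x\in\cS_2$ by \eqref{pf}. We have $\widehat u_p\in\cS_2$ by
\eqref{bil}, since $e_pc_p$ is a pole of $m$. The vectors $(H-\theta I)x$ and
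$(H-\beta_pI)\widehat u_p$ lie in $\spanl\{v,w\}$. Therefore $x$ and the
$\widehat u_p$ are Ritz vectors in $\cS_2$ for the distinct values $\theta$ and
$\beta_p$, and they form an orthogonal basis of $\cS_2$.

Let $U$ consist of the normalized $\widehat u_p$ and of the $u_l$ with $l<i$,
$l\notin\mathcal I$. In each component of $\cD$ this replaces one copy of the
eigenvalue $\alpha_p$ by the Ritz value $\beta_p$ and keeps the other
eigenvalues. So $U$ satisfies (A1) and has the prescribed set $\cD$. The block
\eqref{Zex} satisfies (A2) with $\theta_t=\theta$, and $v,w\in\cX^\perp$. The
only nonzero column of $R$ is $v/\|x\|$.

It remains to choose the preconditioner. For $v_\pm=v\pm w$, formula \eqref{bil}
with $\xi=\nu$ gives
\[
 v_+^*Gv_-=0,\qquad
 \frac{\|v_+\|_G^2}{\|v_-\|_G^2}=\frac{m(-1)}{m(1)}
 =\frac{1+\varepsilon}{1-\varepsilon}.
\]
We define
\[
 K=G-\varepsilon\,\frac{Gv_+v_+^*G}{\|v_+\|_G^2}
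    +\varepsilon\,\frac{Gv_-v_-^*G}{\|v_-\|_G^2}.
\]
Then $|r^*(K-G)r|\le\varepsilon\,r^*Gr$ holds on every subspace which contains
$v$ and $w$ and on which $G$ is positive definite. By Lemma~\ref{lm:pos} this
proves (A4), and \eqref{spec} under (A3a). Furthermore $Kv\in\cS$, $v^*Kv>0$ and
\[
 4\,w^*Kv=(1-\varepsilon)\|v_+\|_G^2-(1+\varepsilon)\|v_-\|_G^2=0 .
\]
Hence $\cS_2+\spanl\{Kv\}$ is the hyperplane $\cS_1=\cS\cap\{w\}^\perp$ of
$\cS$.

By \eqref{bil} with $s=s'=0$, the vector $G(\tau)w$ lies in $\cS_1$. It is a
Ritz vector there for the value $\tau$. By Cauchy interlacing, $P$ Ritz values
in $\cS_1$ are at most $\la_j$ and one is at least $\la_{j+1}$. Thus $\tau$ is
the $(P+1)$st of them. The trial subspace $\cY$ is the sum of $\cS_1$ and of the
exact eigenvectors in $U$ and $Z$. Of their eigenvalues, $(i-1-P)+(t-1)$ are at
most $\la_j$, and the others are at least $\la_{j+1}$. So $\tau$ has the index
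$i-1+t$ in $\cY$, which means $\theta_t'=\tau_*$.
\end{proof}

\begin{remark}\label{rm:shift}
Let $\vartheta_{i-1}>\la_{i-1}$, and let $\nu$ tend to $\vartheta_{i-1}$ from
above. Then $\int_\cD\psi\,d\la\to\infty$ for each $\tau$, so that
$\tau_*\to\theta$. By Theorem~\ref{thm:sharp}, a shift too close to the last
computed eigenvalue can make a step arbitrarily slow, even for
$K=(H-\nu S)^{-1}$. This effect is invisible for exact deflation.
\end{remark}

\section{Explicit and multi-step estimates}\label{sec:explicit}

We first derive an estimate of the form \eqref{old}. With $\kappa$ from
\eqref{old}, define $\chi\ge1$, $C\ge1$ and $q\in[0,1)$ by
\begin{gather*}
 \log\chi=\sum_{p=1}^P\left|\log
 \frac{(\beta_p-\nu)(\la_j-\alpha_p)}{(\alpha_p-\nu)(\la_j-\beta_p)}\right|,\\
 \log C=L+|\log(1-\kappa)|+\log\chi,\qquad q=\frac{C-1}{C+1}.
\end{gather*}
These numbers do not depend on $\theta$. For exact deflation $\chi=1$. If in
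addition $\nu<\la_i$, then $q^2$ is the convergence factor in \eqref{old}.

\begin{theorem}\label{thm:explicit}
Under the assumptions of Theorem~\ref{thm:main},
\begin{align}
 \frac{\theta_t'-\la_j}{\la_{j+1}-\theta_t'}
 &\le q^2\,\frac{\theta_t-\la_j}{\la_{j+1}-\theta_t}
 &&\text{in the case \textup{(A3a)},}\label{expa}\\
 \frac{\theta_1'-\la_i}{\nu-\theta_1'}
 &\le q^2\,\frac{\theta_1-\la_i}{\nu-\theta_1}
 &&\text{in the case \textup{(A3b)}.}\label{expb}
\end{align}
If $q>0$, then \eqref{expa} is strict, even with $\tau_*$ in place of
$\theta_t'$. If $n\ge j+2+k-t$, both estimates are attained in the limit
$\theta_t\to\la_j$.
\end{theorem}
\begin{proof}
The left-hand sides increase with $\theta_t'$, so it suffices to treat
$\tau=\tau_*$. If $q=0$, then $\tau_*=\la_j$. Let $q>0$, so that
$\tau_*>\la_j$. Put
\[
 E=\mu(\cE),\qquad d\sigma=\frac{d\mu}{|\mu-\mu_j|},\qquad
 \varrho(\mu)=\frac{|\mu-\mu_j|}{\sqrt{(\mu-\mu_\theta)(\mu-\mu_\tau)}} .
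\]
Integration gives $\sigma(E)=\log C-L$. By \eqref{der}, the equation
$\Phi(\tau)=L$ reads
\begin{equation}\label{rho}
 \gamma(s_j)=L+\int_E\varrho\,d\sigma .
\end{equation}
Since $\mu_\theta<\mu_\tau<\mu_j$, we have $\varrho<1$ on $(\mu_j,\infty)$,
while $\varrho$ exceeds $1$ and increases on $(-\infty,\mu_\theta)$.

Under (A3b), $E\subset(\mu_j,\infty)$. Then $\gamma(s_j)\le\log C$, that is
$s_j\le q$. This is \eqref{expb}.

Under (A3a), $E\subset(-\infty,\mu_{j+1}]\cup(\mu_j,\infty)$. Define
$J=[\widehat\mu,\mu_{j+1}]$ by $\mu_j-\widehat\mu=C(\mu_j-\mu_{j+1})$, so that
$\sigma(J)=\log C$. We have $\varrho\ge\varrho(\widehat\mu)>1$ on $J$ and
$\varrho\le\varrho(\widehat\mu)$ on $E\setminus J$. Therefore
\[
 \int_J\varrho\,d\sigma-\int_E\varrho\,d\sigma
 \ge\varrho(\widehat\mu)\big(\sigma(J)-\sigma(E)\big)\ge L .
\]
Write $a=s_j$, $b=s_{j+1}$ and
$c=\sqrt{(\widehat\mu-\mu_\tau)/(\widehat\mu-\mu_\theta)}$, so that
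$a<1<c<b$. Then \eqref{rho} implies $\gamma(a)\le\gamma(c)-\gamma(b)$, which is
equivalent to $c\le(a+b)/(1+ab)$. From $\mu=\mu_\theta+\delta/(1-\zeta^2)$ we
get
\[
 C=\frac{(c^2-a^2)(b^2-1)}{(c^2-1)(b^2-a^2)} .
\]
This expression decreases with $c$. Inserting the upper bound of $c$ gives
\[
 C\ge\frac{b^2+2ab+a^2b^2}{b^2-a^2}>\frac{b+a}{b-a}.
\]
Hence $a/b<q$. This is the strict form of \eqref{expa}, because
\[
 \frac{a^2}{b^2}=\frac{(\tau-\la_j)(\la_{j+1}-\theta)}
 {(\la_{j+1}-\tau)(\theta-\la_j)} .
\]

For $\theta\to\la_j$ we have $\varrho\to1$ uniformly on $E$ and $s_{j+1}\to1$.
Then \eqref{rho} gives $s_j\to q$, and Theorem~\ref{thm:sharp} proves the last
statement.
\end{proof}

\begin{remark}\label{rm:multi}
Assume (A1), (A2) for the initial block, (A3a), and (A4) in every step with the
same $\nu$ and $\varepsilon$. If $\theta_t^{(0)}<\la_{j+1}$ for $j=i-1+t$, then
Lemma~\ref{lm:pos}(i) and \eqref{expa} give the multi-step estimate
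\[
 0\le\frac{\theta_t^{(\ell)}-\la_j}{\la_{j+1}-\theta_t^{(\ell)}}
 \le q^{2\ell}\,\frac{\theta_t^{(0)}-\la_j}{\la_{j+1}-\theta_t^{(0)}} .
\]
Thus $\theta_t^{(\ell)}$ converges to the exact eigenvalue although $U$ stays
inexact. The errors of $U$ enter only through $\chi$. A component of $\cD$ below
$\nu$ contributes at most the factor $(\nu-\alpha_p)/(\nu-\beta_p)$ to $\chi$.
\end{remark}

\begin{remark}
For $\varepsilon=0$ and $\chi=1$, the factor in \eqref{expb} is
$\kappa^2/(2-\kappa)^2$. It occurs, with another error measure, in
\cite[Theorem 3.3]{ZBCN} for exact shift-invert preconditioning with
$\la_i<\nu<(\la_i+\la_{i+1})/2$. Estimate \eqref{expb} allows inexact
preconditioning, inexact deflation and shifts up to $\la_{i+1}$, but it requires
$\nu>\theta_1$.
\end{remark}

The bound \eqref{old} allows $\theta_t'\to\la_{j+1}$ for $\theta_t\to\la_{j+1}$.
The exact bound decides when this can really happen.

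\begin{theorem}\label{thm:uniform}
Assume exact deflation, \textup{(A2)}, \textup{(A4)} and $\nu<\la_i$. If
$2\kappa<1-\varepsilon$, then for every $\theta_t\in(\la_j,\la_{j+1})$
\begin{equation}\label{unif}
 \frac{\theta_t'-\la_j}{\theta_t'-\nu}\le\frac{\la_n-\la_j}{\la_n-\nu}
 \Big(\varepsilon\sqrt{1-\kappa}+\sqrt{\kappa(1-\varepsilon^2)}\Big)^2 ,
\end{equation}
and this bounds $\theta_t'$ by a number smaller than $\la_{j+1}$. If
$2\kappa\ge1-\varepsilon$, then $\tau_*\to\la_{j+1}$ for $\theta_t\to\la_{j+1}$.
\end{theorem}
\begin{proof}
By Remark~\ref{rm:exact} we can take $\cD=\emptyset$. Fix
$\tau\in(\la_j,\la_{j+1})$. Then \eqref{der} gives
$\delta\,\partial\Phi/\partial\mu_\theta=s_j+s_{j+1}-s_n>0$. Hence $\Phi(\tau)$
decreases to a limit $\Phi_0(\tau)$ as $\theta$ increases to $\la_{j+1}$. With
$A=\mu_j-\mu_{j+1}$, $B=\mu_{j+1}-\mu_n$ and $\delta_0=\mu_\tau-\mu_{j+1}$,
formula \eqref{Phi2} yields
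\[
 \Phi_0(\tau)=2\operatorname{arcosh}\sqrt{A/\delta_0}
 -2\operatorname{arsinh}\sqrt{B/\delta_0}.
\]
Since $\tanh(L/2)=\varepsilon$, the addition formula of $\cosh$ shows that
$\Phi_0(\tau)\le L$ is equivalent to
\begin{equation}\label{AB}
 \sqrt{(1-\varepsilon^2)A}-\varepsilon\sqrt B\le\sqrt{B+\delta_0},
\end{equation}
and likewise for the strict inequalities. As $B=\kappa(A+B)$, the left-hand side
of \eqref{AB} exceeds $\sqrt B$ if and only if $2\kappa<1-\varepsilon$.

If $2\kappa\ge1-\varepsilon$, then $\Phi_0(\tau)<L$ for each $\tau$. Thus
$\tau_*>\tau$ for all $\theta$ close to $\la_{j+1}$.

Let $2\kappa<1-\varepsilon$. Nothing is to be shown if $\tau_*=\la_j$. Otherwise
$\tau=\tau_*$ satisfies \eqref{AB}. This bounds $\delta_0$ from below by a
positive number and gives
\[
 \frac{(\tau-\la_j)(\la_n-\nu)}{(\tau-\nu)(\la_n-\la_j)}
 =1-\frac{B+\delta_0}{A+B}
 \le1-\Big(\sqrt{(1-\varepsilon^2)(1-\kappa)}-\varepsilon\sqrt\kappa\Big)^2 .
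\]
The right-hand side equals the square in \eqref{unif}, and
Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{remark}
Let $j=i$, fix $\varepsilon>0$ and $\theta_1$, and let $\nu$ increase to
$\la_i$. The bound on $\theta_1'-\la_i$ from \eqref{old} has a positive limit,
whereas \eqref{unif} gives
\[
 \theta_1'-\la_i\le\Big(\frac{\varepsilon^2}{1-\varepsilon^2}+o(1)\Big)(\la_i-\nu).
\]
The improvement over \eqref{old} is therefore unbounded. For $\varepsilon=0$,
the threshold $2\kappa=1$ was noticed in \cite[Section 1.3]{KNY1986}. Sequences
of initial vectors that stagnate at the second eigenvalue are given there for
$2\kappa>1$, and it is reported that none were found otherwise.
Theorem~\ref{thm:uniform} shows that none exist for $2\kappa<1$.
\end{remark}

\section{Numerical examples}\label{sec:num}

The following numbers are direct evaluations of the above formulas.

\begin{example}\label{ex:exact}
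Let $i=j=t=1$, $\la_1=1$, $\la_2=2$, $\la_n=100$, $\nu=0.99$ and
$\varepsilon=1/2$. Then $\kappa=98/9999$. Estimate \eqref{old} gives
$\theta_1'-\la_1\le0.203$ for $\theta_1=1.5$ and $\theta_1'-\la_1\le0.962$ for
$\theta_1=1.99$. Estimate \eqref{unif} gives $\theta_1'-\la_1\le0.0052$ for all
$\theta_1\in(1,2)$.
\end{example}

\begin{example}\label{ex:inexact}
Let $H=\diag(-\tfrac{10}3,\tfrac6{11},\tfrac83,6)$, $S=I$, $i=j=2$, $k=1$,
$\nu=0$ and $K=H^{-1}$. Take a poor accepted vector with
$\vartheta_1=-\tfrac{40}{61}$, and let $\theta=2$. For $\tau=\tfrac23$ we obtain
\[
 s_2=\tfrac12,\qquad[c_0,d_0]=[2,3],\qquad[c_1,d_1]=[\tfrac{11}9,\tfrac32],
 \qquad\Phi(\tau)=\log3-\log\tfrac32-\log2=0 .
\]
Hence $\tau_*=\tfrac23$, and this value is attained by Theorem~\ref{thm:sharp}.
In that step the ratio $(\theta-\la_2)/(\la_3-\theta)$ is reduced by the factor
$1/36$. Since $\kappa=1/8$, estimate \eqref{old} would claim $1/225$, so it
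fails for inexact deflation. Theorem~\ref{thm:explicit} gives $\chi=403/256$ and
$q^2=(179/627)^2<0.082$. This factor is valid in all steps and proves
convergence to $\la_2$.
\end{example}

\section{Conclusion}

Under (A1)--(A4) and a mild condition on the dimension, the scalar equation
\eqref{main} gives the exact worst case of one step of the PSD-id and the
BPSD-id for each Ritz value between two eigenvalues. It strictly improves the
single-step estimates of \cite{NEY2012,NEZ2014,ZBCN} whenever their factor is
positive, and it extends them to inexact deflation and to a range of larger
shifts. The exactness refers to a single step and to the whole class of
admissible preconditioners. We do not claim that the worst case can be repeated
in consecutive steps, and the bound is not cluster robust. Shifts in
$[\la_i,\theta_1]$ and inexact deflation with $\vartheta_{i-1}\ge\la_i$, which
can occur when the accepted vectors split a cluster, are not covered.

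\end{document}
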